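# Quasi-Polynomial Tomography of Mixtures of Product States via List-Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tomography of states on $n$ qudits of fixed local dimension that are mixtures of $k$ product states. The components may be mixed, need not commute, and need not be separated. We give an algorithm that learns any such state to trace-norm error $\epsilon$ using $n^{O(\log(k/\epsilon))}$ copies and classical time. It measures each copy in a product basis, uses a constant number of rounds of adaptivity, and outputs an explicit state, which need not itself be separable.

The algorithm is built on a list-decoder for mixed product states. Given copies of an arbitrary state that has fidelity $\alpha$ with a product state, the list-decoder runs in time $n^{O(\log(1/\alpha))}$ and returns $O(1/\alpha)$ candidates. With high constant probability, one of them has squared Bures error $O(\log(1/\alpha))$, summed over all sites. We also prove that adaptivity is necessary for our tomography bound: for fixed $k$, non-adaptive single-qubit measurements require $\Omega_k((n/\log n)^{k-1/2})$ copies.

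## 1 Introduction

In list-decodable learning, only an $\alpha$-fraction of the data follows the model, and the learner may return several hypotheses [CSV17]. One of the main uses of this setting is to learn mixtures, since each component can be regarded as the inliers [DKS18, KS17]. Diakonikolas, Kane, Karmalkar, Pensia and Pittas [DKK+22] introduced a list-decoding method that filters *pairs* of samples and then rounds the surviving graph. They applied it to sparse mean estimation, but the method uses very little about the directions in which error is measured. In this paper we use that flexibility for a problem in quantum tomography.

A *product state* on $n$ sites of dimension $q$ has the form $\pi=\pi_1\otimes\cdots\otimes\pi_n$, where the $\pi_j$ are arbitrary density matrices. A *separable* state is a mixture $\rho=\sum_{\ell=1}^k w_\ell\pi^\ell$ of product states. Such a state has $O(nk)$ parameters, so polynomially many copies suffice to learn it in exponential time [BO21]. We ask the following question.

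> *Can a separable state with few terms be learned efficiently in trace distance, with no assumptions on its components?*

When all the $\pi^\ell$ are diagonal, this is the problem of learning mixtures of product distributions [FOS08, CM19]. In general there are two further difficulties. Different components may have to be measured in different unknown bases. In addition, local measurements can give nearly identical outcomes on states that are far apart, so learning the distribution of outcomes is not enough.

We give a quasi-polynomial time algorithm for the following larger class. Here $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ is the fidelity.

**Definition 1.1 (Clustered Separable States).** A state is *$k$-clustered* if it is a mixture of any number of product states, each of which has fidelity at least $1/k$ with one of $k$ fixed product states.

Every mixture of $k$ product states is $k$-clustered.

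### 1.1 Related Work

**Mixtures of product distributions.** Over the hypercube, Feldman, O'Donnell and Servedio [FOS08] obtained time $(n/\epsilon)^{O(k^3)}$, and Chen and Moitra [CM19] improved the exponent to $O(k^2)$. Statistical query algorithms need complexity $n^{\Omega(\log k)}$ [BFJ+94], and $n^{\Omega(\sqrt k)}$ when $\epsilon=k^{-\Theta(\sqrt k)}$ [CM19]. Our theorems include the diagonal case, and we prove the classical list-decoding statement that we need. The contribution we claim is the treatment of noncommuting states.

**Structured tomography.** If the components are pure, then every reduced state has rank at most $k$. This is the structure used by matrix product state tomography [CPF+10], and it is absent for mixed components. Known reconstruction methods for matrix product operators need invertibility or conditioning assumptions [BGCP13, FGL+23], which our states need not satisfy.

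**Agnostic tomography.** Bakshi et al. [BBK+25] find a *pure* product state whose fidelity is within $\epsilon$ of the best in time $n^{\mathrm{poly}(1/\epsilon)}$. The work closest to ours is by Arulandu, Diakonikolas, Kane and Li [ADKL25]. They learn a single mixed product state of qubits to error $O(\mathrm{opt}\log(1/\mathrm{opt}))$, through a two-round reduction to classical robust estimation. That guarantee is informative when the input is close to one product state. We need the regime in which the distance is close to $1$.

### 1.2 Our Results

Throughout, $q\ge2$ is fixed, $n,k\ge2$, and all constants may depend on $q$. In a *round*, the algorithm chooses a product basis for each copy in a batch and then sees all the outcomes.

**Theorem 1.2 (Tomography).** There is an algorithm which, given $k$, $\epsilon\in(0,1/2)$ and copies of a $k$-clustered state $\rho$, uses $n^{O(\log(k/\epsilon))}$ copies and classical time in $q+2$ rounds, and with probability $0.9$ outputs a state $\hat\rho$ with $\|\hat\rho-\rho\|_1\le\epsilon$. The state $\hat\rho$ is given as a linear combination of $n^{O(\log(k/\epsilon))}$ product operators.

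For constant $\epsilon$, the exponent has the same order as the statistical query lower bound for diagonal states. The learner is improper, and the theorem assumes that $\rho$ is exactly $k$-clustered.

Definition 1.1 also permits continuous latent variables. For example, let $\rho=\int\bigotimes_j\mathcal N_j(\sigma)\,d\nu(\sigma)$, where $\nu$ is any distribution on single-site states and the $\mathcal N_j$ are unknown channels. Taking a net of single-site states shows that $\rho$ is $n^{O(1)}$-clustered, so it can be learned in time $n^{O(\log(n/\epsilon))}$.

Our second theorem makes no assumption on the input. Let $d$ denote the Bures distance. For product states, put $\mathsf d^2(\pi,\sigma)=\sum_jd^2(\pi_j,\sigma_j)$.

**Theorem 1.3 (List-Decoding Product States).** Let $t\ge2$ be even and $\alpha\in(0,1/2]$. There is an algorithm which uses $n^{O(t)}\mathrm{poly}(1/\alpha)$ classical time and copies of an arbitrary state $\rho$, in $q+1$ rounds, and returns a product state $\hat\pi$. For each product state $\pi$ with $F(\rho,\pi)\ge\alpha$, with probability at least $\alpha/10$,
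$$\mathsf d^2(\hat\pi,\pi)=O(t\,\alpha^{-14/t}).$$

Taking $t=\Theta(\log(1/\alpha))$ and repeating $O(1/\alpha)$ times gives a list with squared error $O(\log(1/\alpha))$. This error is optimal for lists of size independent of $n$. To see this for qubits, let $\rho$ be maximally mixed and let $s=\lfloor\log_2(1/\alpha)\rfloor$. Fixing any $s$ qubits to $|0\rangle$ gives a valid $\pi$, and disjoint sets of qubits give states at squared distance more than $s$.

Finally, Theorem 1.2 cannot be obtained by fixing local measurements in advance and running a classical algorithm.

**Theorem 1.4 (Adaptivity Is Necessary).** There is a constant $C$ such that the following holds for $n\ge Ck^3\ln n$. Suppose an algorithm uses non-adaptively chosen single-qubit POVMs and learns every mixture of $k$ product states of $n$ qubits to trace-norm error $1/2$ with probability $2/3$. Then it uses at least $\frac15\big(n/(Ck^3\ln n)\big)^{k-1/2}$ copies.

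### 1.3 Overview of Techniques

**Finding centers.** Measuring a product state site by site gives a product distribution. Suppose we know this distribution to squared Hellinger error $B$. We run the filter of [DKK+22], replacing sparse directions by additive functions of variance $O(B)$. This reduces the error to about $\sqrt{tB}$, and we iterate. To pass from outcomes to states, we learn one approximate eigenvector of each site per round. This step is in the spirit of [ADKL25] and of adaptive tomography in fidelity [CHL+23, FO24]. The result is a list of centers $R^1,\dots,R^L$.

**From centers to the state.** Refining a crude list by local low-degree approximation is familiar for Gaussians [GKL24, CCKL25], and [PSD26] combines such a list with a positive semidefinite density model. In the classical setting, one can decide which center is relevant to a sample and still use that sample. In our setting, the measurement that makes this decision destroys the copy.

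We get around this with an identity. If $(\Pi_a)$ is a POVM, then $\rho=\sum_a\Pi_a\rho$. The pieces $\Pi_a\rho$ are not states, or even Hermitian, but for our POVM their few-site marginals can be estimated. Let $\mathcal R^a_z$ keep each site with probability $z$ and otherwise replace it by the corresponding site of $R^a$. Consider the operator-valued polynomial
$$\Phi(z)=\sum_a\mathcal R^a_z(\Pi_a\rho).$$
Then $\Phi(1)=\rho$, and the coefficient of $z^r$ depends only on $r$-site marginals of the pieces.

Our main estimate, Proposition 5.1, bounds the terms of $\Phi$ in trace norm on a complex neighborhood of $[0,1]$. Neither the bound nor the width of the neighborhood depends on $n$. Logarithmically many coefficients therefore determine $\Phi(1)$. Similar uses of analytic continuation appear in population recovery [MS13, PSW17] and approximate counting [Bar16].

The estimate needs two properties of the POVM. First, $\Pi_a$ must be exponentially small on components far from $R^a$. Second, multiplying a vector by $\Pi_a$ must affect only a few sites. We obtain the second property by leaving a random half of the sites unmeasured.

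**Light components.** A component of tiny weight can dominate a high-order marginal if it is far from every center, so it cannot simply be discarded. The tradeoff $t\alpha^{-14/t}$ lets us locate even these components well enough to bound their contribution.

## 2 Preliminaries

The letter $C$ denotes a constant that may change between occurrences. We count arithmetic operations on real numbers. Our convex programs are over bounded sets defined by semidefinite constraints, and we need to solve them only to the stated additive accuracy.

**Distributions.** Let $h^2(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$. For product distributions, let $\mathsf h^2(Q,R)=\sum_jh^2(Q_j,R_j)$. We often use the pointwise bound
$$p\le2p'+2(\sqrt p-\sqrt{p'})^2.\tag{1}$$
The *overlap* of $P$ and $Q$ is $\sum_x\min(P(x),Q(x))$. If it is at least $\beta$, then every event with $Q$-probability at least $1-\beta/2$ has $P$-probability at least $\beta/2$.

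**States.** For positive semidefinite $A,B$, let $d(A,B)$ be the minimum of $\|X-Y\|_F$ over $XX^*=A$ and $YY^*=B$. This is a metric, and concatenating factors gives
$$d^2(A+A',B+B')\le d^2(A,B)+d^2(A',B').$$
We use the following standard facts [Joz94, Wat18].

- For states, $d^2=2-2\sqrt F$. Fidelity is multiplicative, so product states satisfy $F\le e^{-\mathsf d^2}$.
- $F$ is concave in each argument.
- The outcome distributions $P,Q$ of any measurement satisfy $\sum\sqrt{PQ}\ge\sqrt F$. Hence $h\le d$. By Cauchy–Schwarz, their overlap is at least $F/2$.

**Purifications.** Attach a $q$-dimensional ancilla to each site, and let $\mathrm{Tr}_{\rm anc}$ trace out the ancillas. Two purifications of a state differ by a unitary on the ancilla. By Uhlmann's theorem, for any purification $b$ of $\sigma$, each state $\pi$ has a purification $\phi$ with $\|\phi-b\|=d(\pi,\sigma)$. We call $\phi$ *aligned* with $b$.

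Given product states $R^1,\dots,R^L$, fix purifications $b^c_j$ of $R^c_j$ and define
$$\mathsf d_{ac}=\mathsf d(R^a,R^c),\qquad N^c_j=I-b^c_jb^{c*}_j,\qquad N_c=\sum_jN^c_j.$$
Let $V_c(w)$ be the sum of the eigenspaces of $N_c$ with eigenvalue at most $w$. It has an orthonormal basis of $n^{O(w)}$ product vectors. If $\phi=\bigotimes_j\phi_j$ purifies a product state $\pi$ and each $\phi_j$ is aligned with $b^c_j$, then for $\lambda\ge1$,
$$\langle\phi,\lambda^{N_c}\phi\rangle=\prod_j\big(1+(\lambda-1)\|N_j^c\phi_j\|^2\big)\le\exp\big((\lambda-1)\,\mathsf d^2(\pi,R^c)\big).\tag{2}$$

### 2.1 Selecting a Candidate from One Sample

The next lemma is a version of Birgé's tournament [Bir06]. Let $\psi_{p,p'}=(p-p')/(p+p')$, with $0/0=0$. Let $\delta(p,p')=\sum(p-p')^2/(p+p')$, which is at least $h^2(p,p')$.

**Lemma 2.1.**

(a) For all distributions $\mu,p,p'$, we have $\mathbf E_\mu\, e^{\psi_{p,p'}/16}\le1-h^2(p,p')/128+h^2(\mu,p')/3$.

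(b) Given product distributions $Q^1,\dots,Q^L$, there is a polynomial-time rule $\mathrm{sel}(x)\in[L]$ such that for all $c$, $u$ and $x$,
$$\mathbf 1\big[\mathsf h^2(Q^{\mathrm{sel}(x)},Q^c)\ge u\big]\le\sum_{b:\ \mathsf h^2(Q^b,Q^c)\ge u}\ \prod_j\exp\big(\psi_{Q^b_j,Q^c_j}(x_j)/16\big).$$

*Proof.* (a) Write $\psi,\delta$ for the quantities above, and let $\eta=h(\mu,p')$. We have $|\psi|\le1$, $\mathbf E_{p'}\psi=-\delta/2$ and $\mathbf E_{p'}\psi^2\le\delta$. By (1), $\mathbf E_\mu\psi^2\le2\delta+2\eta^2$. By Cauchy–Schwarz,
$$|\mathbf E_\mu\psi-\mathbf E_{p'}\psi|\le2\eta\sqrt\delta+\eta^2\le\delta/4+5\eta^2.$$
Now use $e^y\le1+y+y^2$ for $|y|\le1$.

(b) Say that $b$ *beats* $a$ if $\sum_j\psi_{Q^b_j,Q^a_j}(x_j)\ge0$. The *score* of $a$ is the largest $\mathsf h(Q^a,Q^b)$ over $b$ that beat $a$. Select an $a$ of minimum score.

We claim that $c$ is beaten by some $b$ with $\mathsf h(Q^b,Q^c)\ge\mathsf h(Q^a,Q^c)$. If $a$ beats $c$, take $b=a$. Otherwise $c$ beats $a$, so the score of $a$ is at least $\mathsf h(Q^a,Q^c)$, and the same then holds for the score of $c$. The term indexed by this $b$ is at least $1$. ∎

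Combining the two parts, every product distribution $Q$ satisfies
$$\Pr_{x\sim Q}\big[\mathsf h^2(Q^{\mathrm{sel}(x)},Q^c)\ge u\big]\le L\exp\big(-u/128+\mathsf h^2(Q,Q^c)/3\big).\tag{3}$$

## 3 List-Decoding via Difference-of-Pairs Filtering

Let $\Sigma$ be an alphabet of constant size. We first prove a classical statement.

**Theorem 3.1.** Let $t\ge2$ be even and $\beta\in(0,1/2]$. There is an algorithm which uses $n^{O(t)}\mathrm{poly}(1/\beta)$ time and samples from an arbitrary $P$ on $\Sigma^n$, and returns a product distribution $\hat Q$. For each product distribution $Q$ with overlap at least $\beta$ with $P$, with probability at least $\beta/3$ we have $\mathsf h^2(\hat Q,Q)=O(\Gamma)$, where $\Gamma=t\beta^{-14/t}$.

### 3.1 The Filter and Its Rounding

Suppose we know a product distribution $R$ and a number $B\ge\Gamma$ with $\mathsf h^2(Q,R)\le B$. For $u=(j,y)\in[n]\times\Sigma$, write $R(u)=R_j(y)$. Our test functions are $f(x)=\sum_jf_{j,x_j}$, with coefficients in
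$$\mathcal F=\Big\{f:\ |f_u|\le1\text{ for all }u,\ \ \sum_uR(u)f_u^2\le B\Big\}.$$
Let $\mathcal K$ be the set of linear functionals $\Lambda$ on polynomials of degree at most $t$ in the $f_u$ that satisfy $\Lambda[1]=1$, are nonnegative on squares, and obey
$$\Lambda[f_u^2g^2]\le\Lambda[g^2],\qquad\sum_uR(u)\Lambda[f_u^2g^2]\le B\,\Lambda[g^2]\tag{4}$$
for every monomial $g$ of degree less than $t/2$. These are semidefinite constraints of size $n^{O(t)}$. Evaluation at any $f\in\mathcal F$ belongs to $\mathcal K$. By (4) and Cauchy–Schwarz, $\Lambda$ maps each monomial into $[-1,1]$. Define
$$p_\Lambda(x,x')=\Lambda[(f(x)-f(x'))^t]\ge0.$$

**Lemma 3.2.** For every $\Lambda\in\mathcal K$, we have $\mathbf E_{x,x'\sim Q}\,p_\Lambda(x,x')\le(100tB)^{t/2}$.

*Proof.* Let $v_j=\sum_yQ_j(y)f_{j,y}^2$ and $v=\sum_jv_j$. By (1) and (4), $\Lambda[vg^2]\le4B\,\Lambda[g^2]$. Hence for $r\le t/2$,
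$$\sum_{|J|=r}\Lambda\Big[\prod_{j\in J}v_j\Big]\le\frac{\Lambda[v^r]}{r!}\le\frac{(4B)^r}{r!}.$$

Expand $\big(\sum_j(f_{j,x_j}-f_{j,x'_j})\big)^t$ over sequences of $t$ indices. By symmetry and independence, a term has expectation zero unless every index occurs an even number of times.

Consider a remaining term, and let $J$ be its set of indices. It is the square of a signed sum of $2^{t/2}$ monomials. Apply Cauchy–Schwarz, and then use (4) to keep just one squared variable for each $j\in J$. This bounds the expected value of $\Lambda$ on the term by $2^t\Lambda[\prod_{j\in J}v_j]$. At most $|J|^t$ sequences have index set $J$. Since $B\ge t$, the total is at most
$$2^t\sum_{r=1}^{t/2}r^t\frac{(4B)^r}{r!}\le2^t\cdot\frac t2\,(4etB)^{t/2}\le(100tB)^{t/2}.\qquad∎$$

The following algorithm is the filter of [DKK+22], followed by a shortened form of their common-neighbor rounding.

> **Algorithm 1: Refine$(R,B)$**
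>
> 1. Draw $x_1,\dots,x_m\sim P$, where $m=\lceil n^{Ct}/\beta\rceil$. Let $E=[m]^2$, viewed as a directed graph. Put $M=2(100tB)^{t/2}$ and $M'=100M/\beta^2$.
> 2. Maximize $\sum_{(i,i')\in E}p_\Lambda(x_i,x_{i'})$ over $\mathcal K$, to additive error $M'm^2$. If the value found is at least $M'm^2$, delete each edge with probability $p_\Lambda/\max_Ep_\Lambda$ and repeat this step.
> 3. Call two vertices *linked* if they have at least $\beta^3m/640$ common in-neighbors.
> 4. Let $U$ be the out-neighborhood of a uniformly random vertex. Let $W$ consist of the members of $U$ that are linked to all but at most $\beta m/8$ members of $U$.
> 5. Return the product $R'$ of the empirical marginals of $(x_i)_{i\in W}$, or $R$ if $W$ is empty.

**Lemma 3.3.** With probability at least $\beta/3$, we have $\mathsf h^2(Q,R')\le C\sqrt{\Gamma B}$.

*Proof.* **Inliers.** Couple the $x_i$ with i.i.d. samples $\bar x_i\sim Q$ so that, independently for each $i$, $x_i=\bar x_i$ with probability at least $\beta$. Let $I$ be the set of indices where they agree. With probability $0.99$, both of the following hold:

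- $|I|\ge\beta m/2$;
- every pattern on at most $t$ coordinates has frequency among the $\bar x_i$ within $\frac12(2|\Sigma|n)^{-t}$ of its probability.

Condition on such a sample. The function $p_\Lambda(x,x')$ is a sum of $(2|\Sigma|n)^t$ terms, each a number in $[-1,1]$ times a pattern indicator for $x$ and one for $x'$. Lemma 3.2 therefore gives $\sum_{i,i'}p_\Lambda(\bar x_i,\bar x_{i'})\le Mm^2$ for all $\Lambda\in\mathcal K$.

For $f\in\mathcal F$, let $\bar f$ be the average of the $f(\bar x_i)$, so that $|\bar f-\mathbf E_Qf|\le1$. Nonnegativity and Jensen's inequality give
$$\sum_{i,i'\in I}p_\Lambda(x_i,x_{i'})\le Mm^2,\qquad\sum_{i\in I}(f(x_i)-\bar f)^t\le Mm.\tag{5}$$

**Filtering.** Each deletion step removes an edge, so there are at most $m^2$ of them. By (5), the expected number of deletions from $I^2$ in a step is at most $M/M'$ times the expected number of all deletions in that step. In total, at most $(M/M')m^2\le|I|^2/25$ edges of $I^2$ are deleted in expectation. By Markov's inequality,
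$$\Pr\big[|U\cap I|\ge\beta m/4\big]\ge\tfrac\beta2\cdot\tfrac{23}{25}=0.46\beta.$$

**Rounding.** The expected number of ordered unlinked pairs in $U$ is at most $\beta^3m^2/640$. It exceeds $(\beta m/8)^2$ with probability at most $0.1\beta$. So with overall probability at least $0.99\cdot0.36\beta\ge\beta/3$, we have $|W|\ge\beta m/8$, and each member of $W$ is linked to at least $\beta m/8$ members of $I$.

Fix $f\in\mathcal F$. After filtering, $\sum_E(f(x_i)-f(x_{i'}))^t\le2M'm^2$. Averaging the triangle inequality over common in-neighbors gives
$$\sum_{\text{linked}}(f(x_i)-f(x_{i'}))^t\le2^t\cdot640\beta^{-3}\cdot2M'm^2.$$
Now average over the members of $I$ linked to each $i\in W$, and use (5). We obtain
$$\frac1{|W|}\sum_{i\in W}(f(x_i)-\bar f)^t\le C4^tM\beta^{-7}.$$
Hence $|\mathbf E_{R'}f-\mathbf E_Qf|\le C\sqrt{\Gamma B}$ for every $f\in\mathcal F$.

**Choice of $f$.** Take $f_{j,y}=\psi_{Q_j,R'_j}(y)$ and $\Delta=\sum_j\delta(Q_j,R'_j)$. Then $\mathbf E_Qf-\mathbf E_{R'}f=\Delta$, and (1) gives $\sum_uR(u)f_u^2\le2\Delta+2B$. Thus $f\sqrt{B/(2\Delta+2B)}\in\mathcal F$, which yields $\Delta^2\le C\Gamma(\Delta+B)$. Since $B\ge\Gamma$, we conclude that $\mathsf h^2(Q,R')\le\Delta\le C\sqrt{\Gamma B}$. ∎

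*Proof of Theorem 3.1.* Put $B_r=2n\cdot2^{-r}$ and $s_r=\lceil3\ln(B_r)/\beta\rceil$. At stage $r$ we maintain a list with an element within squared distance $B_r$ of $Q$. Any one product distribution will do for $r=0$.

While $B_r\ge C_0\Gamma$, for a large constant $C_0$, run Refine $s_r$ times on each list element. Call the resulting list $\mathcal L$. Then draw $s_r$ fresh samples, and keep only the elements of $\mathcal L$ that $\mathrm{sel}$ chooses for them.

Except with probability $1/B_r$, the list $\mathcal L$ has an element within squared distance $C\sqrt{\Gamma B_r}$ of $Q$. Also $\ln(|\mathcal L|/\beta)=O(\Gamma+\ln B_r)$. By (3), with probability $1-\beta/2$ a sample from $Q$ selects an element within squared distance
$$C\big(\sqrt{\Gamma B_r}+\Gamma+\ln B_r\big)\le B_{r+1}.$$
A sample from $P$ does so with probability at least $\beta/2$. The stage therefore fails with probability at most $2/B_r$, and these probabilities sum to at most $0.1$.

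At the end, return the element selected by one more sample. By the same argument, it has squared error $O(\Gamma)$ with overall probability at least $0.9\beta/2$. ∎

### 3.2 From Distributions to States

The next lemma describes a protocol for one site. In each stage the protocol proposes a measurement and receives a guess for its outcome distribution.

**Lemma 3.4.** There are efficient rules that determine a POVM $\mathcal M^s$ on $\mathbb C^q$ from guesses $\hat p^1,\dots,\hat p^{s-1}$, for $s=1,\dots,q$, and a state $\hat\sigma$ from $\hat p^1,\dots,\hat p^q$. For all guesses and every state $\pi$,
$$d^2(\pi,\hat\sigma)\le C\sum_{s=1}^qh^2(\mathcal M^s\pi,\hat p^s).$$
Each $\mathcal M^s$ has $O(1)$ outcomes and is implemented by measuring in a random orthonormal basis.

*Proof.* Let $W_1=\mathbb C^q$. Given a subspace $W_s$ of dimension $q-s+1$, let $\pi^{(s)}$ be the compression of $\pi$ to $W_s$. For each dimension, fix finitely many orthonormal bases whose rank-one projectors span the Hermitian matrices. The POVM $\mathcal M^s$ uses a random one of these bases on $W_s$, and has one further outcome for $W_s^\perp$.

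Linear inversion of $\hat p^s$ gives a Hermitian matrix $H$ on $W_s$. Put $e=h^2(\mathcal M^s\pi,\hat p^s)$ and $m=\operatorname{tr}\pi^{(s)}$. By Cauchy–Schwarz on the outcomes belonging to $W_s$,
$$\|H-\pi^{(s)}\|\le\zeta:=C(\sqrt{em}+e).$$
Let $v_s$ be a top unit eigenvector of $H$, let $\lambda_s$ be the positive part of its eigenvalue, and set $W_{s+1}=W_s\cap v_s^\perp$. We claim that
$$d^2\big(\pi^{(s)},\ \lambda_sv_sv_s^*+\pi^{(s+1)}\big)=O(e).\tag{6}$$

If $m=O(e)$, both matrices have trace $O(e)$, which proves (6). Otherwise we may assume $\zeta\le m/(4q)$ and $\zeta^2=O(em)$. Write $\pi^{(s)}v_s=av_s+y$ with $y\in W_{s+1}$. Then $a\ge m/(2q)$, $|a-\lambda_s|\le\zeta$ and $\|y\|\le\zeta$.

Let $u=\sqrt a\,v_s+y/\sqrt a$, and let $S=\pi^{(s+1)}-yy^*/a\succeq0$ be the Schur complement. The two matrices in (6) are $uu^*+S$ and $\lambda_sv_sv_s^*+yy^*/a+S$. Their squared distance is at most
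$$\|u-\sqrt{\lambda_s}v_s\|^2+\|y\|^2/a\le3\zeta^2/a=O(e).$$

By (6) and the triangle inequality, $\sigma=\sum_s\lambda_sv_sv_s^*$ satisfies the desired bound. Let $\hat\sigma=\sigma/\operatorname{tr}\sigma$, or any state if $\sigma=0$. Then $d(\sigma,\hat\sigma)=|1-\sqrt{\operatorname{tr}\sigma}|\le d(\pi,\sigma)$. ∎

**Corollary 3.5.** The guarantee of Theorem 1.3 can be achieved in $q$ rounds with success probability $(\alpha/6)^q$.

*Proof.* Run the protocol on all sites together. In round $s$, measure copies of $\rho$ with $\bigotimes_j\mathcal M^s_j$. The outcome distribution has overlap at least $\alpha/2$ with the product distribution $\bigotimes_j\mathcal M^s_j\pi_j$. Obtain the guesses from Theorem 3.1 with $\beta=\alpha/2$. Conditioned on the past, each round succeeds with probability at least $\alpha/6$. Sum Lemma 3.4 over the sites. ∎

## 4 A Measurement That Locates a Center

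Fix product states $R^1,\dots,R^L$. The following procedure defines a POVM $(\Pi_a)_{a\in[L]}$.

> **Algorithm 2: Locate**
>
> 1. Independently give each site role $0$ with probability $1/2$, and each role $s\in[q]$ with probability $1/(2q)$.
> 2. For $s=1,\dots,q$:
>    - Let $\mathcal M^s_j$ be the POVM of Lemma 3.4 for the guesses $\mathcal M^{s'}_jR^{i_{s'}}_j$, $s'<s$.
>    - Measure each site of role $s$ with $\mathcal M^s_j$. Record $\bot$ at the other sites, and call the resulting string $x^s$.
>    - Let $i_s=\mathrm{sel}(x^s)$, where candidate $c$ has marginals $\frac1{2q}\mathcal M^s_jR^c_j+(1-\frac1{2q})\delta_\bot$.
> 3. Let $\hat\sigma$ be the product state that Lemma 3.4 produces from these guesses. Return an $a$ minimizing $\mathsf d(R^a,\hat\sigma)$.

We let $\Pi_a$ act as the identity on the ancillas.

**Lemma 4.1.** There is a constant $c_0\in(0,1/2]$ such that the following hold for all $a,c$.

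(a) *Decay.* $\Pi_a\preceq L^{q+1}e^{-c_0\mathsf d_{ac}^2}\,2^{N_c}$.

(b) *Smoothness.* If $\xi$ is a unit vector with $N_c\xi=w\xi$ and $u=\Pi_a\xi$, then $\langle u,(4/3)^{N_c}u\rangle\le2^w$.

(c) *Estimation.* Let $O$ be a product operator that is the identity outside $r$ sites and has factors of bounded norm. For any state $\rho$, we can estimate $\operatorname{tr}(O\Pi_a\rho)$ to error $\eta$, with failure probability $\delta$, in one round. The time and number of copies are $\mathrm{poly}(n,L,2^r,1/\eta,\log(1/\delta))$. If $\rho$ is a known product state, no copies are needed.

*Proof.* Fix a sequence $\mathbf i=(i_1,\dots,i_q)$. It fixes all the $\mathcal M^s_j$, and hence a product POVM that reports a role and an outcome at each site. Let $\Pi_{\mathbf i}$ be the operator of this POVM for the event that $\mathrm{sel}(x^s)=i_s$ for all $s$. Then $\Pi_a$ is the sum of $\Pi_{\mathbf i}$ over the at most $L^q$ sequences that lead to $a$.

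(a) For such a sequence, let $H_s=\sum_jh^2(\mathcal M^s_jR^{i_s}_j,\mathcal M^s_jR^c_j)$. By Lemma 3.4,
$$\mathsf d_{ac}^2\le4\,\mathsf d^2(\hat\sigma,R^c)\le C\max_sH_s.$$
Take the maximizing $s$. The candidates $i_s$ and $c$ in stage $s$ are at squared distance $H_s/(2q)$. By Lemma 2.1(b), $\Pi_{\mathbf i}$ is dominated by a sum of at most $L$ operators $\bigotimes_jO_j$, one for each candidate at least this far from $c$. Here
$$O_j=\sum_ye^{\psi_{p_j,p'_j}(y)/16}E_{j,y},$$
where $(E_{j,y})_y$ is the POVM that produces $x^s_j$, and $p_j,p_j'$ are the marginals of that candidate and of $c$.

For a unit vector $v$ on site $j$ and its ancilla, the outcome distribution $\mu$ satisfies
$$h^2(\mu,p'_j)\le2-2|\langle v,b^c_j\rangle|\le2\langle v,N^c_jv\rangle.$$
Write $h_j=h(p_j,p_j')$. Lemma 2.1(a), applied to every such $v$, gives
$$0\preceq O_j\preceq(1-h_j^2/128)I+\tfrac23N^c_j\preceq e^{-h_j^2/128}\,2^{N^c_j}.$$
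Taking tensor products, $\Pi_{\mathbf i}\preceq Le^{-H_s/(256q)}2^{N_c}$. Now sum over $\mathbf i$.

(b) The set $G$ of sites with nonzero role is a uniformly random subset of $[n]$. We have $\Pi_a=\mathbf E_G\Pi_a^G$, where $0\preceq\Pi^G_a\preceq I$ acts only on $G$.

Let $P_S=\prod_{j\in S}N^c_j\prod_{j\notin S}(I-N^c_j)$. Since $\Pi^G_a$ commutes with $N^c_j$ for $j\notin G$, the vector $P_S\Pi^G_a\xi$ vanishes unless $|S\setminus G|\le w$. This event has probability at most
$$2^w\,\mathbf E\,2^{-|S\setminus G|}=2^w(3/4)^{|S|}.$$
By Cauchy–Schwarz, $(4/3)^{|S|}\|P_Su\|^2\le2^w\,\mathbf E_G\|P_S\Pi^G_a\xi\|^2$. Sum over $S$.

(c) Let $S$ be the set of $r$ sites. Expand $O\Pi_a$ over $\mathbf i$ and over the roles and outcomes on $S$. In each term, expand the factor on $S$ in tensor products of a fixed basis of Hermitian matrices of norm $1$.

This gives $L^qC^r$ terms with complex coefficients of size at most $C^r$. Each term is the expectation of a variable in $[-1,1]$. That variable is obtained by measuring the chosen Hermitian matrices on $S$ and applying the product POVM of $\mathbf i$ elsewhere. All these measurements can be chosen in advance, and Hoeffding's inequality applies. For a known product state, the outcomes can be sampled classically. ∎

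Suppose a product state $\pi$ is within squared distance $\Delta$ of some $R^c$. By part (a) and (2), $\operatorname{tr}(\Pi_a\pi)\le L^{q+1}e^{\Delta-c_0\mathsf d_{ac}^2}$. Hence the outcome $a$ on input $\pi$ satisfies, for $\delta\le1/2$,
$$\Pr\big[\mathsf d^2(R^a,\pi)>C(\Delta+\ln(L/\delta))\big]\le\delta.\tag{7}$$

*Proof of Theorem 1.3.* Run Corollary 3.5 in parallel $L=\lceil3(6/\alpha)^q\rceil$ times. With probability $0.95$, some output is within squared distance $O(t\alpha^{-14/t})$ of $\pi$. By (7), on input $\pi$ the POVM returns a center with error of this order with probability $1-\alpha/4$. On input $\rho$ it therefore does so with probability at least $\alpha/4$.

In one more round, use Lemma 4.1(c) to estimate the distribution $(\operatorname{tr}\Pi_a\rho)_a$ to total variation $\alpha/8$, with probability $0.95$. Return a center drawn from the estimate. The success probability is at least $0.9\alpha/8\ge\alpha/10$. ∎

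### 4.1 Covering All Clusters with $k$ Centers

Let $\rho$ be $k$-clustered around $\pi^1,\dots,\pi^k$. Assign each state in the mixture to a $\pi^\ell$ with which it has fidelity at least $1/k$, and call it a *member* of cluster $\ell$. Let $w_\ell$ be the weight of the cluster, and ignore clusters of weight zero. Members are within squared distance $\ln k$ of $\pi^\ell$. By concavity, $F(\rho,\pi^\ell)\ge w_\ell/k$.

For even $t$, define
$$\omega_\ell=\frac{w_\ell}{16k^2},\qquad\mathrm{rad}(\alpha)=\min_{t'\in\{2,4,\dots,t\}}t'\alpha^{-14/t'}\ \ge\ \ln(1/\alpha).$$

**Lemma 4.2.** Using $n^{O(t)}\mathrm{poly}(k)$ copies and time in $q+1$ rounds, we can find at most $k$ product states such that, with probability $0.95$, every member of every cluster $\ell$ is within squared distance $C\,\mathrm{rad}(\omega_\ell)$ of one of them. The constant $C$ does not depend on $t$.

*Proof.* For $s=1,\dots,\lceil t\log_2n\rceil$, put $\beta_s=2^{-s}$ and $\alpha_s=\beta_s/(8k^2)$. Call a cluster *visible* at scale $s$ if $w_\ell\ge\beta_s/(8k)$. Form a list $\mathcal L_s$ by running Corollary 3.5 with parameter $\alpha_s$ and the best $t'$, a total of $\lceil C\alpha_s^{-q-1}\rceil$ times. With probability $0.99$, at every scale, every visible $\pi^\ell$ is within squared distance $O(\mathrm{rad}(\alpha_s))$ of $\mathcal L_s$.

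Let $r_s=C\sqrt{\mathrm{rad}(\alpha_s)}$ for a large $C$. This is nondecreasing in $s$. By (7), on any member of a visible cluster $\ell$, the POVM for $\mathcal L_s$ returns a center within $r_s$ of $\pi^\ell$, except with probability $\beta_s/8$.

For each $R\in\mathcal L_s$, estimate to error $\beta_s/8$ the probability that the outcome on $\rho$ is within $2r_s$ of $R$. By Lemma 4.1(c), all these estimates can be made accurate with probability $0.99$. Call $R$ *popular* if its estimate is at least $\beta_s/2$. We have two facts.

- If $w_\ell\ge\beta_s$, then any element within $r_s$ of $\pi^\ell$ is popular, because its true probability is at least $7\beta_s/8$.
- Every popular element is within $3r_s$ of some $\pi^\ell$. Indeed, its true probability is at least $3\beta_s/8$, while invisible clusters and inaccurate outcomes each contribute at most $\beta_s/8$.

Go through the scales in increasing order. Keep a popular element whenever it is more than $6r_s$ from every element kept so far. By the second fact, distinct kept elements correspond to distinct clusters, so at most $k$ are kept. If none is kept, return an arbitrary product state.

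If $w_\ell\ge n^{-t}$, choose $s$ with $w_\ell/2\le\beta_s\le w_\ell$. Then $\alpha_s\ge\omega_\ell$, and by the first fact $\pi^\ell$ is within $7r_s$ of a kept element. If $w_\ell<n^{-t}$, then $\mathrm{rad}(\omega_\ell)\ge2n$ and the claim is trivial. ∎

## 5 Main Result: Proof of Theorem 1.2

### 5.1 Low-Order Marginals Determine the State

For $z\in\mathbb C$, let $\mathcal R^a_z$ be the tensor product of the single-site maps $X\mapsto zX+(1-z)\operatorname{tr}(X)R^a_j$. Define linear maps $\Phi_{a,r}$ by
$$\mathcal R^a_z(\Pi_aX)=\sum_{r\ge0}z^r\,\Phi_{a,r}(X).$$

**Proposition 5.1.** Let $\gamma\in(0,1/2]$ and $\tau=c_0\gamma/24$. Let $X=\mathrm{Tr}_{\rm anc}Y$, and put $\kappa=\|e^{\gamma N_c}Ye^{\gamma N_c}\|_1$ for some center $c$. Then the following hold for every $a$.

(a) If $z$ is within distance $\tau$ of $[0,1]$, then $\|\mathcal R^a_z(\Pi_aX)\|_1\le4L^q\kappa/\gamma$.

(b) $\Phi_{a,r}(X)=\mathrm{Tr}_{\rm anc}Z$ for an operator $Z$ on $V_a(r)$ with $\|Z\|_1\le L^q(C/\gamma)^{r+1}\kappa$.

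*Proof.* Let $g_j$ be a purification of $R^a_j$ aligned with $b^c_j$, and let $d_j=\|g_j-b^c_j\|$. Let $\widetilde{\mathcal R}_z$ be the tensor product of the maps $Y\mapsto zY+(1-z)\operatorname{tr}(Y)g_jg_j^*$. Then
$$\mathrm{Tr}_{\rm anc}\widetilde{\mathcal R}_z(\Pi_aY)=\mathcal R^a_z(\Pi_aX).$$
We prove the bound in (a) for $\widetilde{\mathcal R}_z(\Pi_aY)$, which is stronger.

**One site.** Let $P=g_jg_j^*$ and $P^\perp=I-P$, and let $(e_i)$ be an orthonormal basis of $g_j^\perp$. The single-site map equals
$$Y\mapsto(P+zP^\perp)Y(P+zP^\perp)+(z-z^2)P^\perp YP^\perp+(1-z)\sum_ig_je_i^*Ye_ig_j^*.$$
Split each of the scalars $z-z^2$ and $1-z$ into two equal square roots. This writes the map as $Y\mapsto\sum_iA_iYB_i^*$ with
$$\sum_iA_i^*A_i=\sum_iB_i^*B_i=P+\big(|z|^2+|z||1-z|+|1-z|\big)P^\perp\preceq I+6\tau P^\perp.$$
For the last step, take $x\in[0,1]$ with $|z|\le x+\tau$ and $|1-z|\le1-x+\tau$.

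Since $\|P^\perp v\|\le\|N^c_jv\|+d_j\|v\|$ for all $v$, we have $P^\perp\preceq2N^c_j+2d_j^2I$. Also $1+12\tau\le(4/3)^\gamma$. Therefore
$$I+6\tau P^\perp\preceq e^{12\tau d_j^2}\,(4/3)^{\gamma N^c_j}.$$
Let $K=(4/3)^{\gamma N_c/2}$. Taking tensor products and applying Cauchy–Schwarz gives, for all vectors $u,v$,
$$\|\widetilde{\mathcal R}_z(uv^*)\|_1\le e^{c_0\gamma\mathsf d_{ac}^2/2}\,\|Ku\|\,\|Kv\|.\tag{8}$$

**The effect of $\Pi_a$.** Let $\xi$ be a unit vector with $N_c\xi=w\xi$, and let $u=\Pi_a\xi$. Note that $\|u\|\le1$ and $1-\gamma\ge\gamma$. Hölder's inequality and Lemma 4.1(a,b) give
$$\|Ku\|^2\le\|u\|^{2(1-\gamma)}\langle u,(4/3)^{N_c}u\rangle^\gamma\le\big(2^w\|u\|^2\big)^\gamma\le\big(L^{q+1}4^we^{-c_0\mathsf d_{ac}^2}\big)^\gamma.$$
Now let $\xi$ be any vector with $\|e^{\gamma N_c}\xi\|\le1$. Its component with eigenvalue $w$ has norm at most $e^{-\gamma w}$. Hence
$$\|K\Pi_a\xi\|\le L^qe^{-c_0\gamma\mathsf d_{ac}^2/2}\sum_{w\ge0}(2/e)^{\gamma w}\le\frac{4L^q}\gamma\,e^{-c_0\gamma\mathsf d_{ac}^2/2}.\tag{9}$$

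**Conclusion.** By the singular value decomposition, $Y=\sum_is_i\xi_i\xi_i'^*$ with $s_i\ge0$, $\sum_is_i=\kappa$ and $\|e^{\gamma N_c}\xi_i\|=\|e^{\gamma N_c}\xi'_i\|=1$. Apply (8) with $u=\Pi_a\xi_i$ and $v=\xi_i'$. We have $\|Kv\|\le1$, and the exponential factors in (8) and (9) cancel. This proves (a).

Let $Z$ be the coefficient of $z^r$ in $\widetilde{\mathcal R}_z(\Pi_aY)$. Cauchy's estimate on $|z|=\tau$ gives the norm bound in (b). Moreover, $Z$ is a sum of operators that each equal $\bigotimes_jg_jg_j^*$ outside a set of $r$ sites. Conjugate by ancilla unitaries taking each $g_j$ to $b^a_j$. The result is supported on $V_a(r)$, and has the same norm and partial trace. ∎

**Lemma 5.2.** For each $\tau\in(0,1)$ there is $\theta\in(0,1)$ with the following property. Let $\Phi$ be a polynomial with values in a normed space. Suppose its norm is at most $A$ within distance $\tau$ of $[0,1]$, and its coefficients of degree less than $D$ have norm at most $\eta$. Then
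$$\|\Phi(1)\|\le\frac{2^D\eta+A\theta^D}{1-\theta}.$$

*Proof.* Let $\varphi$ be a conformal map from the unit disc onto the open $\tau$-neighborhood of $[0,1]$, with $\varphi(0)=0$. After a rotation, $\varphi(\theta)=1$ for some $\theta\in(0,1)$. Every Taylor coefficient of $\Phi\circ\varphi$ has norm at most $A$. Since $|\varphi|\le2$, the coefficient of degree $s<D$ has norm at most $\sum_{r\le s}2^r\eta\le2^D\eta$. Evaluate the series at $\theta$. ∎

### 5.2 The Algorithm

**Parameters.** Call cluster $\ell$ *heavy* if $\omega_\ell\ge2^{-t}$, and *light* otherwise. For a heavy cluster, $\mathrm{rad}(\omega_\ell)=O(\ln(1/\omega_\ell))$. So the bound of Lemma 4.2 is at most $C_1\ln(1/\omega_\ell)$, for a constant $C_1\ge1$ that does not depend on $t$.

Fix $\gamma=1/(8C_1)$. Let $\tau$ and $\theta$ be the resulting constants in Proposition 5.1 and Lemma 5.2, and let $A=128k^{q+4}/\gamma$. Choose an integer $D=O(\log(k/\epsilon))$ with
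$$D\ge\log_2(k/\epsilon),\qquad\frac{A\theta^D}{1-\theta}\le\frac\epsilon8.$$
Put $\eta=(1-\theta)2^{-D}\epsilon/(56k)$. Finally, let $t=\lambda D$, where $\lambda\ge28$ is a sufficiently large even constant. Note that $k$, $1/\epsilon$ and $1/\eta$ are all at most $C^D$, with $C$ independent of $\lambda$.

**Estimating the coefficients.** Fix a basis of the traceless $q\times q$ matrices, each of trace norm $1$. Adding $R^a_j$ gives a basis for site $j$. Taking tensor products gives a basis $(E^a_J)$ of all operators, again of trace norm $1$. Let $|J|$ be the number of traceless factors. Let $|X|_a$ be the $\ell_1$-norm of the coefficients of $X$ in this basis, so that $\|X\|_1\le|X|_a$.

The coefficient of $E^a_J$ in $X$ is $\operatorname{tr}(O^a_JX)$, where $O^a_J$ is a product operator with bounded factors that is the identity outside $|J|$ sites. Since $\mathcal R^a_zE^a_J=z^{|J|}E^a_J$,
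$$\Phi_{a,r}(X)=\sum_{|J|=r}\operatorname{tr}(O^a_J\Pi_aX)\,E^a_J.$$
By Lemma 4.1(c), we can estimate every $\Phi_{a,r}(\rho)$ with $r<D$ to any error $n^{-O(t)}$ in $|\cdot|_a$, using one round and $n^{O(t)}$ copies.

We can also compute the linear map $M\mapsto\Phi_{a,r}(\mathrm{Tr}_{\rm anc}M)$, for $M$ on $V_c(t)$, to this accuracy without copies. Indeed, if $e,e'$ are product basis vectors of $V_c(t)$, then $\mathrm{Tr}_{\rm anc}(ee'^*)$ is a product operator that equals $R^c_j$ on all but $2t$ sites. It is therefore a combination of $C^t$ known product states with coefficients of size at most $C^t$, and Lemma 4.1(c) applies to each of them.

**The hypothesis class.** Let $\mathcal C$ consist of the tuples $M=(M_c)_{c\le L}$, where $M_c\succeq0$ acts on $V_c(t)$ and
$$\sum_c\operatorname{tr}(e^{2\gamma N_c}M_c)\le16k^3.$$
Write $\rho_M=\sum_c\mathrm{Tr}_{\rm anc}M_c$.

> **Algorithm 3: Tomography**
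>
> 1. Find centers $R^1,\dots,R^L$, with $L\le k$, by Lemma 4.2.
> 2. For all $a$ and $r<D$, compute an estimate $\hat\Phi_{a,r}$ of $\Phi_{a,r}(\rho)$, and a linear map $\hat\Psi_{a,r}$ approximating $M\mapsto\Phi_{a,r}(\rho_M)$. With probability $0.95$, all errors are at most $\eta$ in $|\cdot|_a$, uniformly over $M\in\mathcal C$.
> 3. Over $M\in\mathcal C$ and operators $Z_{a,r}$ on $V_a(D)$ with $\|Z_{a,r}\|_1\le\eta$, minimize to additive error $\eta$
> $$\max_{a,\ r<D}\ \big|\hat\Phi_{a,r}-\hat\Psi_{a,r}(M)-\mathrm{Tr}_{\rm anc}Z_{a,r}\big|_a.$$
> 4. Return $\hat\rho=\rho_M/\operatorname{tr}\rho_M$.

The operators in Step 3 involve only basis elements with $|J|\le2D$. Thus Step 3 is a convex program of size $n^{O(t)}$. The variables $Z_{a,r}$ absorb errors that are small in trace norm but may be large in $|\cdot|_a$.

### 5.3 Correctness

Assume that Steps 1 and 2 succeed, which happens with probability at least $0.9$.

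**Lemma 5.3.** There is $M^\circ\in\mathcal C$ with $\|\rho-\rho_{M^\circ}\|_1\le\epsilon/4$ such that, for all $a$ and $r<D$,
$$\Phi_{a,r}(\rho-\rho_{M^\circ})=\mathrm{Tr}_{\rm anc}Z^\circ_{a,r}$$
for some $Z^\circ_{a,r}$ on $V_a(D)$ with $\|Z^\circ_{a,r}\|_1\le\eta$.

*Proof.* Assign each member $\pi$ to its nearest center $c$, and let $\phi$ be its aligned purification.

**Heavy clusters.** We use $e^x-1\le2x$ for $0\le x\le1$. If $\pi$ belongs to a heavy cluster $\ell$, then (2) gives
$$\|e^{2\gamma N_c}\phi\|^2\le\exp\big(8\gamma C_1\ln(1/\omega_\ell)\big)=1/\omega_\ell.$$
Weighted by the mixture, these quantities sum to at most $\sum_\ell w_\ell/\omega_\ell\le16k^3$.

Let $\phi^\circ$ be the projection of $\phi$ onto $V_c(t)$. Let $M^\circ_c$ be the weighted sum of $\phi^\circ\phi^{\circ*}$ over members of heavy clusters assigned to $c$. Then $M^\circ\in\mathcal C$. Moreover,
$$\big\|e^{\gamma N_c}(\phi\phi^*-\phi^\circ\phi^{\circ*})e^{\gamma N_c}\big\|_1\le2e^{-\gamma t}\,\|e^{2\gamma N_c}\phi\|^2.$$
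By Proposition 5.1(b), the truncation errors contribute to $Z^\circ_{a,r}$ an operator of trace norm at most
$$32k^{q+3}\big(Ce^{-\gamma\lambda}/\gamma\big)^D.$$
This is at most $\eta/2$ when $\lambda$ is large enough.

**Light clusters.** If $\pi$ belongs to a light cluster $\ell$, then Lemma 4.2 gives
$$\Delta:=\mathsf d^2(\pi,R^c)\le Ct\,\omega_\ell^{-14/t}.$$
Apply Proposition 5.1(b) to $Y=\phi\phi^*$, with $\gamma'=D/(2D+2\Delta)$ in place of $\gamma$. By (2), $\kappa\le e^{4\gamma'\Delta}\le e^{2D}$. The resulting operator has trace norm at most
$$k^q\big(C(1+\Delta/D)\big)^D\le k^q(C\lambda)^D\omega_\ell^{-14/\lambda}\le k^q(C\lambda)^D\omega_\ell^{-1/2}.$$
Recall that $w_\ell=16k^2\omega_\ell$ and $\omega_\ell<2^{-\lambda D}$. The light clusters therefore contribute at most
$$16k^{q+3}\big(C\lambda2^{-\lambda/2}\big)^D,$$
which is also at most $\eta/2$ for large $\lambda$.

Finally, $\|\rho-\rho_{M^\circ}\|_1\le32k^3e^{-\gamma t}+16k^32^{-t}\le\epsilon/4$ for large $\lambda$. ∎

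*Proof of Theorem 1.2.* By Lemma 5.3, the optimum in Step 3 is at most $2\eta$. So the algorithm finds $(M,Z)$ with value at most $3\eta$. Adding the two estimation errors and $\|Z_{a,r}\|_1$ gives $\|\Phi_{a,r}(\rho-\rho_M)\|_1\le6\eta$.

Put $X=\rho_{M^\circ}-\rho_M$. By Lemma 5.3 again, $\|\Phi_{a,r}(X)\|_1\le7\eta$ for all $a$ and $r<D$. Consider
$$\Phi(z)=\sum_a\mathcal R^a_z(\Pi_aX).$$
We have $\Phi(1)=X$, and the coefficients of degree less than $D$ have trace norm at most $7k\eta$. Both $M$ and $M^\circ$ lie in $\mathcal C$. So within distance $\tau$ of $[0,1]$, Proposition 5.1(a) gives
$$\|\Phi(z)\|_1\le k\cdot\frac{4k^q}{\gamma}\cdot32k^3=A.$$
Lemma 5.2 now yields $\|X\|_1\le\epsilon/8+\epsilon/8$. Hence $\|\rho-\rho_M\|_1\le\epsilon/2$. Since $\rho_M\succeq0$, normalizing it gives a state within $\epsilon$ of $\rho$.

Step 1 takes $q+1$ rounds and Step 2 takes one. The time and number of copies are $n^{O(t)}=n^{O(\log(k/\epsilon))}$. Expanding each $M_c$ in the product basis of $V_c(t)$ gives the stated description of $\hat\rho$. ∎

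## 6 The Need for Adaptivity

We prove Theorem 1.4. The idea of combining random eigenbases with moment-matched eigenvalues is due to [ADKL25], who used it for agnostic tomography with two-outcome projective measurements. We apply it to exact $k$-term mixtures and general single-qubit POVMs.

**The instance.** Let $K=2k-1$, $s=100k$, and $p_i=is/n$ for $0\le i\le K$. Choose independent uniform unit vectors $u_1,\dots,u_n\in\mathbb R^3$. Let $\pi_p$ be the product state with Bloch vectors $(1-2p)u_j$. For $b\in\{0,1\}$, define
$$\rho_b=2^{1-K}\sum_{i\equiv b\ (\mathrm{mod}\ 2)}\binom Ki\pi_{p_i}.$$
Each mixture has $k$ terms. The two distributions of $p$ agree on polynomials of degree less than $K$, since the $K$-th finite difference of such a polynomial vanishes.

Suppose we measure each qubit along $u_j$ and count the negative outcomes. Under $\pi_{p_i}$, this count has mean $is$ and variance at most $Ks$. It determines $i$ except with probability $4K/s\le0.08$. Thus $\|\rho_0-\rho_1\|_1>1$. Given $u$, an estimate with error $1/2$ therefore determines $b$.

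**One copy.** Fix the POVMs for one copy, independently of $u$. After refining them, we may assume that their elements have the form $\mu_x(I+v_x\cdot\vec\sigma)$, where $\vec\sigma$ lists the Pauli matrices, $\|v_x\|=1$, $\sum_x\mu_x=1$ and $\sum_x\mu_xv_x=0$.

Let $Q_*$ be the outcome distribution of $\pi_{1/n}$. The likelihood ratio of the outcome of $\pi_p$ with respect to $Q_*$ is $\prod_j(1+(p-1/n)\xi_j)$, where
$$\xi_j=\frac{-2y}{1+(1-2/n)y},\qquad y=\langle v_{x_j},u_j\rangle.$$
Under $Q_*$, the $\xi_j$ are independent and have mean zero. Let $\chi_j=\mathbf E_{Q_*}\xi_j^2$. For each fixed outcome, $y$ is uniform on $[-1,1]$ over the choice of $u_j$. Hence
$$\mathbf E_u\chi_j\le2\int_{-1}^1\frac{dy}{1+(1-2/n)y}\le3\ln n.$$

Let $P_0,P_1$ be the outcome distributions of $\rho_0,\rho_1$. Expand their likelihood ratios in the orthogonal functions $\prod_{j\in S}\xi_j$. The terms with $|S|<K$ cancel, and $|p_i-1/n|\le Ks/n$. The $\chi_j$ are independent, so
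$$\mathbf E_u\|P_0-P_1\|_1^2\le4\sum_{r\ge K}\Big(\frac{Ks}n\Big)^{2r}\binom nr(3\ln n)^r\le4\sum_{r\ge K}\zeta^r,\qquad\zeta=\frac{3eKs^2\ln n}n.$$
For a large enough constant in the theorem, $\zeta\le1/2$. The expected total variation distance for one copy is then at most $\sqrt2\,\zeta^{K/2}$.

**Many copies.** For $m$ non-adaptively measured copies, the expected total variation distance is at most $\sqrt2\,m\,\zeta^{K/2}$. This holds for every value of the algorithm's random choices. Success with probability $2/3$ requires it to be at least $1/3$. Therefore $m\ge\zeta^{-K/2}/5$, which proves Theorem 1.4. ∎
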